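\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\off}{_{\rm off}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A threshold for TAP learning of hidden-to-hidden couplings\\
in a weakly coupled kinetic Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
TAP learning in a partially observed kinetic Ising model has been seen to
become unstable when many spins are hidden. We show that such an instability
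occurs with infinite data, and we locate it at weak coupling. For $N$ spins
with Gaussian couplings of variance $J_1^2/N$, we take $\rho=M/(NJ_1^4)$ fixed
while the number $M$ of hidden spins grows at most like a small power of $N$.
Starting with the remaining couplings at their true values, we compute the
learning curve of the hidden-to-hidden couplings exactly. It saturates for
$\rho<1$ and grows exponentially for $\rho>1$. A local maximum of the objective
exists close to the true network if and only if $\rho<1$. Clamping the
hidden-to-hidden couplings to zero preserves one for $\rho<20$. A
data-independent correction to the objective removes the instability for every
$\rho$. For weakly coupled networks of any size, we also prove that learning can
be stable only where the outgoing couplings of the hidden spins are nearly
orthogonal.
\end{abstract}
\maketitle

\section{Introduction}
Mean-field theory provides fast algorithms for recovering the couplings of a
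kinetic Ising model from its history \cite{RH,MS}. In applications part of the
network is usually unrecorded, and the likelihood then contains a trace over
hidden trajectories. Dunn and Roudi \cite{DR} approximated this trace by a
saddle point with Gaussian corrections, which gave a Thouless-Anderson-Palmer
(TAP) learning rule. In their simulations the rule recovered all couplings when
few spins were hidden. With a larger hidden part and the same amount of data,
the error on the hidden-to-hidden couplings turned upward after a few
iterations, and the other errors followed. Setting these couplings to zero
restored stability.

Later work has mostly avoided these couplings. Tyrcha and Hertz \cite{TH} tested
a related variational rule on networks without them. Battistin {\it et al.}
\cite{BHTR} developed belief propagation for such networks, and proposed adding
the hidden-to-hidden couplings afterwards with TAP. Inference of the hidden
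states at known couplings \cite{BO} and the cost of ignoring the hidden spins
\cite{DB} have also been studied. We know of no explanation of the instability.
Is it a shortage of data or a property of the rule? If it is a property of the
rule, how many hidden spins does it take?

It is known that mean-field learning can be inconsistent in linear state space
models \cite{WT}, and that it favors orthogonal weights in factor models
\cite{TS,STN}. In topic models, naive mean-field inference has an instability
that TAP corrections cure \cite{GJM}. The instability studied here survives the
TAP correction.

We answer both questions for weak couplings and a dilute hidden part. The
Onsager term cancels only the diagonal of the covariance of the back-propagated
errors. The off-diagonal part, which measures the overlaps between the outgoing
couplings of different hidden spins, feeds the hidden-to-hidden couplings back
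on themselves. This feedback beats the restoring force of the likelihood when
the hidden fraction exceeds $J_1^4$.

We first set up the learning rule for infinite data and reduce it to a closed
system of matrix equations. From these we obtain the learning curve, the fixed
points and a corrected rule. We then give a bound that needs no diluteness. The
longer calculations are in the appendices.

\section{Formulation of the problem}
The state is $x_t=(s_t,\sigma_t)$, with $n$ observed spins $s$, $M$ hidden spins
$\sigma$, and $N=n+M$. Given $x_t$, the spins of $x_{t+1}$ are independent with
means $\tanh(J_*x_t)$. The expectation $E$ refers to the stationary process at
fixed $J_*$. The learned couplings are
\begin{equation}
J=\begin{pmatrix}L&K\\B&A\end{pmatrix},\qquad G=(K^TK)\off ,
\end{equation}
and a star marks true values. Thus $K$ is hidden-to-observed and $A$ is
hidden-to-hidden. The subscript ``off'' deletes the diagonal. Functions and
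powers of vectors act entrywise, and $\circ$ is the entrywise product. We write
$\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius
norm. Indices $i,j$ are observed and $k,l$ hidden, except in
Appendix~\ref{A}.

For hidden magnetizations $m_t$, put
\begin{gather*}
g_t=Ls_t+Km_t,\qquad b_t=Bs_{t-1}+Am_{t-1},\\
\delta_t=m_t-\tanh b_t,\qquad \chi_t=1-m_t^2,\qquad \nu_t=m_t^2-\tanh^2b_t .
\end{gather*}
The TAP objective of Ref.~\cite{DR} is $\Gamma_1=\sum_t\gamma_t$, with
\begin{align}
\gamma_t={}&s_{t+1}\cdot g_t-\sum_i\log2\cosh g_{ti}
+m_t\cdot b_t-\sum_k\log2\cosh b_{tk}+{\rm Ent}(m_t)\nonumber\\
&-\tfrac12(\sech^2g_t)^TK^{\circ2}\chi_t-\tfrac12\nu_t^TA^{\circ2}\chi_{t-1}.
\label{gamma}
\end{align}
Here Ent is the entropy of independent spins with means $m_t$. Define
$\psi=\tanh\cdot\sech^2$ and
\[
e_t=s_{t+1}-\tanh g_t+\psi(g_t)\circ K^{\circ2}\chi_t,\qquad
\bar\delta_t=\delta_t+\psi(b_t)\circ A^{\circ2}\chi_{t-1}.
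\]
The magnetizations solve
\begin{equation}
\artanh m_t=b_t+K^Te_t+A^T\bar\delta_{t+1}
+m_t\circ\big[(K^{\circ2})^T\sech^2g_t+(A^{\circ2})^T\nu_{t+1}
-A^{\circ2}\chi_{t-1}\big].\label{tap}
\end{equation}

Apart from the entropy, $\Gamma_1$ has a block tridiagonal Hessian in $m$. Its
blocks have norm $O(\|J\|)$, because $\|X\circ Y\|\le\|X\|\|Y\|$. So for $\|J\|$
below an absolute constant, $\Gamma_1$ is strictly concave in $m$, and
Eq.~(\ref{tap}) defines a contraction in the norm $\sup_t|m_t|$. Its solution is
smooth in $J$ and forgets the ends of the record exponentially fast. By the
ergodic theorem, the update per time step converges for long records to the
gradient of $F(J)=E\gamma_t$:
\begin{equation}
\begin{aligned}
\partial_LF&=E\,e_ts_t^T,&
\partial_KF&=E\,e_tm_t^T-K\circ E[\sech^2g_t\,\chi_t^T],\\
\partial_BF&=E\,\bar\delta_ts_{t-1}^T,\qquad&
\partial_AF&=E\,\bar\delta_tm_{t-1}^T-A\circ E[\nu_t\chi_{t-1}^T].
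\end{aligned}\label{grad}
\end{equation}
By {\it TAP learning} we mean the flow $\dot J=\nabla F(J)$. It is the algorithm
of Ref.~\cite{DR} with infinite data and small steps.

\section{Learning equations at weak coupling}
Let the entries of $J_*$ be independent centered Gaussians of variance
$J_1^2/N$, and write $\e=J_1$. The {\it dilute limit} is
\begin{equation}
M/N=\rho\,\e^4,\qquad \rho>0\text{ fixed},\qquad M\to\infty,\qquad M\le N^{c_0},
\end{equation}
where $c_0>0$ is a small absolute constant. In particular $\e\to0$. Statements
in this limit hold with probability tending to one over $J_*$.

Put $\omega=\e^{-8c_0}$, so that $M\log N=o(\omega)$. We write $X=\cO(\e^a)$ if
$(E|X|^p)^{1/p}\le C_p\,\omega^C\e^a$ for every $p$, with an absolute exponent
$C$. This notation absorbs powers of $M$, logarithms and maxima over $i$, and
$n=\cO(\e^{-4})$. We take $c_0$ so small that every power of $\omega$ occurring
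below is $o(\e^{-1/8})$. Constants may depend on $\rho$ and on the time horizon.

Standard Gaussian concentration gives the following facts.
\begin{itemize}
\item $\|J_*\|\le3\e$, $\|A_*\|\le C\e^3$, and the entries of $J_*$ are
$\cO(\e^3)$.
\item The rows of $L_*$ have squared length $\e^2+\cO(\e^4)$.
\item $K_*=\e U+\cO(\e^3)$ and $B_*=\e V+\cO(\e^3)$, where $U$ and $V$ are the
polar factors, with $U^TU=VV^T=I$.
\item $\sum_i(K_*v)_i^4=3n\e^4N^{-2}|v|^4+\cO(\e^{10})$, uniformly for
$|v|^2\le M$.
\end{itemize}
Since $M^3=o(n)$, the matrix
\[
H=\big(K_*^TK_*-\e^2(n/N)I\big)/(2\e^4)
\]
is at vanishing total variation distance from a GOE matrix with off-diagonal
variance $(1+o(1))\rho/(4M)$ \cite{BDER}. Hence $\|H\|\to\sqrt\rho$ and
$\|H-H\off\|\to0$. The spectrum of $H$ tends to the semicircle law $\mu_\rho$ on
$[-\sqrt\rho,\sqrt\rho]$.

The lowest orders of the likelihood are invariant under rotations of the hidden
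spins, so we use coordinates that separate a rotation $R$:
\begin{equation}
KR=K_*+\e^3(US+Z),\quad R^TB=B_*+\e^3(Y-SV),\quad
A=\e^3\hat A,\quad L-L_*=\Lambda=\e^5\hat\Lambda .\label{coord}
\end{equation}
Here $R$ is orthogonal, $S$ is symmetric and $U^TZ=0$. Let $\cU$ be the region
where $R$ is arbitrary and $S,Y,Z,\hat A,\hat\Lambda$ have Frobenius norm at
most $\omega$. The polar decomposition of $U^TK$ shows that these are smooth
coordinates on $\cU$. Set
\[
D_1=KK^T-K_*K_*^T,\qquad D_2=KB-K_*B_*,\qquad X=A-RA_*R^T .
\]

\begin{proposition}\label{P}
In the dilute limit, uniformly on $\cU$,
\begin{subequations}\label{flow}
\begin{align}
\partial_KF&=-D_1K-D_2B^T-KG+\cO(\e^6),\label{fK}\\
\partial_BF&=-K^TD_2+\cO(\e^6),\label{fB}\\
\partial_LF&=-\Lambda-KXK^T-D_2\,Es_0s_1^T+\cO(\e^6),\label{fL}\\
\partial_AF&=GA-2\e^4X-K^T\Lambda K+\cO(\e^3|D_2|+\e^8),\label{fA}
\end{align}
\end{subequations}
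where $\|Es_0s_1^T\|\le C\e$. Moreover, with $F_0$ independent of $J$,
\begin{equation}
F=F_0-\tfrac14|D_1|^2-\tfrac12|D_2|^2-\tfrac14|G|^2
+\tfrac52\e^8\sum_{kl}R_{kl}^4+\cO(\e^9).\label{value}
\end{equation}
\end{proposition}
The proof is in Appendices \ref{B} and \ref{C}. The term $GA$ has a simple
origin. The error $\delta_t$ is propagated back into $m_{t-1}$ through $A^T$, so
the update $\delta_tm_{t-1}^T$ contains $\delta_t\delta_t^TA$. The last term of
Eq.~(\ref{gamma}) removes the diagonal of $\delta_t\delta_t^T$, and the rest
averages to $G$. Since $G$ is traceless, it has a positive eigenvalue unless it
vanishes.

To put these equations in the coordinates (\ref{coord}), introduce the
orthogonal projection $\Pi S=R^T(RSR^T)\off R$. Up to $\cO(\e^6)$,
\[
D_1=\e^4(2USU^T+ZU^T+UZ^T),\qquad D_2=\e^4(UY+ZV),\qquad
R^TGR=2\e^4\Pi(H+S).
\]
Define
\[
\bar S=S+\tfrac12\Pi H,\qquad \Xi=2(\bar S+\Pi\bar S)+YV^T,\qquad
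\Phi=|\bar S|^2+|\Pi\bar S|^2+\tfrac12|Y|^2+|Z|^2 .
\]
Substitution gives
\begin{gather}
\e^{-5}(\partial_KF)R=-U\Xi-2Z+\cO(\e),\qquad
\e^{-5}R^T\partial_BF=-Y+\cO(\e),\label{fast}\\
\e^{-4}G=(RHR^T)\off+\cO(\sqrt\Phi+\e),\qquad
\e^{-4}|D_2|\le C\sqrt\Phi+\cO(\e),\label{GD}\\
F={\rm const}+\e^8[\mathcal V(R)-\Phi]+\cO(\e^9),\qquad
\mathcal V(R)=\tfrac52\sum_{kl}R_{kl}^4+\tfrac12\sum_k(RHR^T)_{kk}^2.\label{V}
\end{gather}
At $R=I$ and $\Phi=0$ the learned overlaps are half the true ones.

\section{The learning curve}
We give the algorithm a favorable start. The blocks $L,K,B$ begin at their true
values, and $A$ begins at $\kappa A_*$, with $\kappa=0$ or $1$. All four blocks
then evolve.

\begin{theorem}\label{T1}
Fix $\tau>0$. In the dilute limit, at learning time $\tau/J_1^4$, in
probability,
\begin{equation}
\frac{|A-A_*|^2}{|A_*|^2}\to\mathcal E(\tau)=\int(f_\tau(x)-1)^2\,d\mu_\rho(x),
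\qquad f_\tau(x)=\kappa e^{-(1-x)\tau}+\int_0^\tau e^{-(1-x)u}\,du .
\end{equation}
The ratio $|L-L_*|^2/(J_1^4|A_*|^2)$ has the same limit, and the relative errors
of $K$ and $B$ tend to zero. For $\rho<1$,
\begin{equation}
\mathcal E(\infty)=\frac{(1-r)(2-r)}{r(1+r)},\qquad r=\sqrt{1-\rho}.
\label{Einf}
\end{equation}
For $\rho\ge1$ we have $\mathcal E(\tau)\to\infty$, and for $\rho>1$ we have
$\tau^{-1}\log\mathcal E(\tau)\to2(\sqrt\rho-1)$. If $L,K,B$ are clamped at
their true values, the error of $A$ tends to $\mathcal E(2\tau)$.
\end{theorem}

For $\kappa=0$ one has $\mathcal E(0)=1$ and $\mathcal E'(0)=-2$. Above the
threshold the error therefore first falls and then grows, and the error of the
observed-to-observed couplings follows it. This is the sequence reported in
Ref.~\cite{DR}. Also, $\mathcal E(\infty)>1$ when $3/4<\rho<1$. In that range
learning is stable, but its result is worse than the guess $A=0$.

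\medskip\noindent{\it Proof.}
We work up to the first exit from $\cU$. Let a prime denote $\e^{-2}$ times the
derivative in learning time, and put $R^TR'=\e^2\Omega$, so that $\Omega$ is
antisymmetric. Differentiate Eq.~(\ref{coord}) and use Eq.~(\ref{fast}). The
antisymmetric part of the $U$ component first gives $\Omega=\cO(1)$. Then, up to
$\cO(\e)$,
\[
S'-\Omega=-\Xi,\qquad Z'=-2Z,\qquad Y'=-\Xi V-Y .
\]
The projection $\Pi$ changes at rate $\cO(\e^2)$, so
\[
\Phi'=-|\Xi|^2-|Y|^2-4|Z|^2+\cO(\e)\sqrt\Phi\le-c\Phi+\cO(\e)\sqrt\Phi .
\]
Initially $\Phi\le CM$. Hence
\[
\sqrt\Phi\le C\sqrt M\,e^{-c\tau/\e^2}+\cO(\e)=\cO(\iota),\qquad
\iota=\e+e^{-c\tau/\e^2}.
\]
Since $dR/d\tau=R\Omega=\cO(\iota)$, we get $R=I+\cO(\e)$. Equations (\ref{fL}),
(\ref{fA}) and (\ref{GD}) become
\begin{align}
\e^4\,d\hat\Lambda/d\tau&=-\hat\Lambda-U(\hat A-\hat A_*)U^T
+O(\sqrt\Phi)+\cO(\e),\label{lam}\\
d\hat A/d\tau&=H\off\hat A-2(\hat A-\hat A_*)-U^T\hat\Lambda U+\cO(\iota).
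\nonumber
\end{align}
The second equation gives $d\hat A/d\tau=\cO(1)$. The first then gives
$\hat\Lambda=-U(\hat A-\hat A_*)U^T+\cO(\iota)$, and therefore
\begin{equation}
d\hat A/d\tau=\hat A_*-(I-H\off)\hat A+\cO(\iota).
\end{equation}
As $\int\iota\,d\tau=O(\e)$, the solution is
$\hat A=f_\tau(H\off)\hat A_*+\cO(\e)$.

It follows that $|\hat A|\le C\sqrt M$. Equation (\ref{lam}) gives the same
bound for $\hat\Lambda$, and the bound on $\Phi$ gives it for $S,Y,Z$. Since
$\sqrt M=o(\omega)$, the flow does not leave $\cU$.

The matrix $\hat A_*$ is independent of $H$ and has independent Gaussian entries
of variance $\rho/M$. So the relative squared error differs from
$M^{-1}\Tr(f_\tau(H\off)-I)^2$ by $o(1)$, and this trace tends to
$\mathcal E(\tau)$. For $\rho<1$, Eq.~(\ref{Einf}) follows from
\[
\int\frac{d\mu_\rho}{1-x}=\frac2{1+r},\qquad
\int\frac{d\mu_\rho}{(1-x)^2}=\frac2{r(1+r)} .
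\]
Fatou's lemma gives divergence at $\rho=1$, and Laplace's method gives the rate
for $\rho>1$. Finally, if $L,K,B$ are clamped, then $G=2\e^4H\off$ and
$\Lambda=D_2=0$. Equation (\ref{fA}) becomes
$d\hat A/d\tau=2[\hat A_*-(I-H\off)\hat A]+\cO(\e)$. \hfill$\square$

\section{Fixed points}
Theorem \ref{T1} concerns the time scale on which $A$ is learned. To decide
whether learning can come to rest, we must also control the slower rotation $R$.
Call a sequence of networks {\it close} to the true ones if, for some orthogonal
$R$ with $\|R-I\|\to0$,
\[
\|K-K_*R^T\|+\|B-RB_*\|+\|A\|=O(\e^3),\qquad |L-L_*|=O(\sqrt M\e^5).
\]
The true $A_*$ itself has norm of order $\e^3$. Close networks lie in $\cU$, and
their relative errors in $L$, $K$ and $B$ vanish.

\begin{theorem}\label{T2}
The following hold in the dilute limit.

(a) For $\rho<1$, $F$ has a close local maximum, at which the relative squared
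error of $A$ tends to the value (\ref{Einf}).

(b) For $\rho\ge1$, $F$ has no close stationary point.

(c) For $\rho<20$, the restriction of $F$ to $A=0$ has a close local maximum.
\end{theorem}

\noindent{\it Proof.}
At a close stationary point, Eq.~(\ref{fast}) gives $\sqrt\Phi=\cO(\e)$.
Eliminating $\Lambda$ between Eqs.~(\ref{fL}) and (\ref{fA}), and using
$\|R-I\|\to0$, gives $\|(I-H)\hat A-\hat A_*\|\to0$. For $\rho\ge1$ choose a unit
eigenvector $v$ of $H$ whose eigenvalue tends to $1$. Then $|v^T\hat A_*|\to0$.
But $v$ is independent of $\hat A_*$, so $|v^T\hat A_*|^2\to\rho$. This proves
(b).

We next find a nondegenerate local maximum $R_0$ of $\mathcal V$ for $\rho<20$.
For antisymmetric $\Omega$, let $\cT\Omega$ be the diagonal of $[\Omega,H]$.
Then
\[
(\cT^*y)_{kl}=(y_k-y_l)H_{kl},\qquad
(\cT\cT^*y)_k=2\sum_lH_{kl}^2(y_k-y_l).
\]
For a GOE matrix, the row sums of $H^{\circ2}$ tend uniformly to $\rho/4$, and
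its rows have length $O(M^{-1/2})$. It also differs by $o(1)$ in norm from the
matrix with all entries $\rho/(4M)$. Hence $\|\cT\|^2\le\rho/2+o(1)$ for the
Euclidean norms, and $10-\cT\cT^*$ has a bounded inverse.

This inverse is also bounded in the maximum norm. Indeed, if
$(10-\cT\cT^*)y=y'$, then
\[
\Big(10-2\sum_lH_{kl}^2\Big)y_k=y'_k-2(H^{\circ2}y)_k,\qquad
|(H^{\circ2}y)_k|\le CM^{-1/2}|y'|\le C\max_l|y'_l| .
\]
The map $\cT$ is bounded from the operator norm to the maximum norm, and $\cT^*$
is bounded in the reverse direction. So
$(10-\cT^*\cT)^{-1}=\frac1{10}[1+\cT^*(10-\cT\cT^*)^{-1}\cT]$ is bounded when
matrices are measured in operator norm.

The gradient of $\mathcal V$ under left rotations is the antisymmetric part of
$10R^{\circ3}R^T$ plus the commutator $[\diag(RHR^T),RHR^T]$. At $R=e^\Omega$ it
equals, in operator norm,
\[
-(10-\cT^*\cT)\Omega+O(\|\Omega\|^2+\|H-H\off\|).
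\]
Brouwer's theorem, on a ball of radius $C\|H-H\off\|$, gives a zero $R_0$ with
$\|R_0-I\|\to0$. The second derivative of $\mathcal V$ along
$e^{u\Omega}R_0$ at $u=0$ is
\begin{equation}
-10|\Omega|^2+|\cT\Omega|^2+o(1)|\Omega|^2\le-c|\Omega|^2 .\label{curv}
\end{equation}

Now let $\rho<1$. Put $H_0=(R_0HR_0^T)\off$, $U_0=UR_0^T$ and
$\hat X=\hat A-R_0\hat A_*R_0^T$. The quadratic function
\[
\mathcal Q(\hat A,\hat\Lambda)=\tfrac12\Tr\hat A^TH_0\hat A-\tfrac12|\hat X|^2
-\tfrac12|\hat\Lambda+U_0\hat XU_0^T|^2
\]
is uniformly strongly concave. Its maximizer has
$\hat A=(I-H_0)^{-1}R_0\hat A_*R_0^T$.

Maximize $F$ over the compact subset of $\cU$ where $R=e^\Omega R_0$ with
$|\Omega|\le\e^{1/4}$, $\Phi\le\e^{1/2}$, and $(\hat A,\hat\Lambda)$ is within
$\e^{1/4}$ of that maximizer. The third derivatives of $\mathcal V$ are
$\cO(1)$, so Eqs.~(\ref{V}) and (\ref{curv}) force $|\Omega|^2+\Phi=\cO(\e)$ at
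the maximum. There, by Eqs.~(\ref{fL}), (\ref{fA}) and (\ref{GD}), the gradient
of $\e^{-10}F$ in $(\hat A,\hat\Lambda)$ is $\nabla\mathcal Q+\cO(\e^{1/2})$. On
the boundary of the ball this points strictly inward. The maximum is therefore
interior, which proves (a). For (c), repeat the argument with $\hat A=0$. The
function $\mathcal Q$ is then strongly concave in $\hat\Lambda$ for every
$\rho$. \hfill$\square$

\section{Correcting the learning rule}
The harmful terms in Eq.~(\ref{flow}) do not depend on the data, so we can
subtract them. Define
\begin{equation}
\tilde F=F+\tfrac14|G|^2-\tfrac12\Tr A^TGA .\label{fix}
\end{equation}
The equations for the magnetizations are unchanged. The extra cost is
$O(NM^2)$ operations per update, whatever the length of the record.

\begin{theorem}\label{T3}
In the dilute limit, for every $\rho>0$, the gradient flow of $\tilde F$ from
the initial conditions of Theorem \ref{T1} has
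$\mathcal E(\tau)=(1-\kappa)e^{-2\tau}$. Moreover, $\tilde F$ has a close local
maximum at which the relative errors of all four blocks tend to zero.
\end{theorem}

\noindent{\it Proof.}
The correction adds $KG-K(AA^T)\off=KG+\cO(\e^7)$ to $\partial_KF$, adds $-GA$
to $\partial_AF$, and adds $\frac14|G|^2+\cO(\e^{10})$ to $F$. Thus Proposition
\ref{P} holds for $\tilde F$ with every term containing $G$ deleted. The proofs
of Theorems \ref{T1} and \ref{T2}(a) apply with $\Pi$ and $H$ replaced by zero
and $R_0=I$. \hfill$\square$

\section{Networks of any size}
The feedback through $G$ needs neither a dilute hidden part nor random
couplings. The following bound is proved in Appendix \ref{D}.

\begin{theorem}\label{T4}
There are absolute constants $\e_0,C>0$ with the following property. For any
$n,M$, any couplings with $\|J\|,\|J_*\|\le\e\le\e_0$, and any $M\times M$
matrix $X$ with $\|X\|\le1$,
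\[
\frac{d^2}{du^2}F(L,K,B,A+uX)\Big|_{u=0}\ge\Tr X^TGX-C\e^4M .
\]
Consequently, if such a $J$ is a local maximum of $F$, the trace norm of $G$
satisfies $\|G\|_{\rm tr}\le2C\e^4M$.
\end{theorem}

For the consequence, take $X$ to be the projection on the positive eigenspaces
of $G$ and use $\Tr G=0$.

Consider Gaussian couplings in the usual thermodynamic limit, with
$\alpha=M/N\le1/2$ and $J_1\le\e_0/3$ fixed. Then
$|G_*|^2\sim M\alpha(1-\alpha)J_1^4$ and $\|G_*\|\le3\sqrt\alpha J_1^2$. Hence
$\|G_*\|_{\rm tr}\ge|G_*|^2/\|G_*\|\ge M\sqrt\alpha J_1^2/7$. Once $\alpha$
exceeds a constant times $J_1^4$, the objective has a direction of positive
curvature at the true network. Any local maximum with $\|J\|\le3J_1$ retains at
most a fraction $O(J_1^2/\sqrt\alpha)$ of the true overlaps, measured in trace
norm.

\section{Discussions}
In the dilute limit, TAP learning of the hidden-to-hidden couplings fails at a
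hidden fraction $J_1^4$, and more data cannot prevent this. The fourth power
comes from a comparison of two scales. The likelihood sees these couplings only
through paths that also enter or leave the hidden part, which gives a curvature
of order $J_1^4$. The uncancelled overlaps give a curvature of order
$J_1^2\sqrt{M/N}$, with both signs.

Knowing the other couplings exactly does not move the threshold, by the last
statement of Theorem \ref{T1}. This bears on the two-stage scheme proposed in
Ref.~\cite{BHTR}. Clamping $A$ to zero, as in Ref.~\cite{DR}, keeps a good local
maximum up to a hidden fraction at least twenty times larger. The function
$\mathcal V$ that governs this case sets the binary nature of the spins, in its
first term, against the known preference of mean-field theory for orthogonal
weights \cite{TS,STN}, in its second.

Several questions remain open. The simulations of Ref.~\cite{DR} used $J_1=1$,
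which our theorems do not cover, so the agreement with them is qualitative. For
an extensive hidden part we have shown an instability at the same scale $J_1^4$,
but not the sharp constant or the success of Eq.~(\ref{fix}). We have not proved
a converse to Theorem \ref{T2}(c), and we have not treated random
initialization. At stronger coupling one would need a data-dependent form of
Eq.~(\ref{fix}). A natural place to look is the part of the Gaussian determinant
that the quadratic truncation in Ref.~\cite{DR} leaves out.

\appendix
\section{Fluctuations of the data}\label{A}
\begin{lemma}\label{Lem}
Let $\|J_*\|,\|J'\|\le3\e$ with $\e$ below an absolute constant. Let $v$ be a
unit vector, and let $\phi$ have bounded first and second derivatives. With
constants independent of the dimensions,
\[
\|v\cdot x\|_{L^p}\le C_p,\quad
\|v\cdot(\phi(J'x)-E\phi(J'x))\|_{L^p}\le C_p\e,\quad
\|v\cdot(\tanh J'x-J'x)\|_{L^2}\le C\e^3 .
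\]
In operator norm, $Ex_tx_t^T=I+O(\e^2)$, $Ex_{t+1}x_t^T=J_*+O(\e^3)$, and
$Ex_{t+a}x_t^T=O(\e^2)$ for $a\ge2$.
\end{lemma}

\noindent{\it Proof.}
We follow the usual route from gradient contraction to a Poincar\'e inequality.
Let $x^j$ be $x$ with spin $j$ flipped, let $\nabla_jf=f(x^j)-f(x)$, and let $P$
be the transition operator. Put $h=J_*x$. The density of $P(x^j,\cdot)$ with
respect to $P(x,\cdot)$ is $\prod_i(1+\Theta_{ij}y_i)$, where the $y_i$ are the
standardized new spins and
\[
\Theta_{ij}=[\tanh(h_i-2J_{*ij}x_j)-\tanh h_i]\cosh h_i
=-2\sech(h_i)J_{*ij}x_j+O(J_{*ij}^2).
\]
Thus $\|\Theta\|\le C\e$. The covariance matrix of these $N$ densities is
bounded, as a quadratic form, by
$\sum_{a\ge1}(\Theta^T\Theta)^{\circ a}/a!$, whose norm is at most $C\e^2$.

Now $\nabla_jPf$ is the covariance of $f$ with the $j$th density. With $\Var_x$
the variance under $P(x,\cdot)$, this and the Efron-Stein inequality give
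\[
|\nabla Pf|^2\le C\e^2\Var_xf,\qquad \Var_xf\le\tfrac14P|\nabla f|^2 .
\]
Summing $\Var f=\sum_{a\ge0}E\Var_x(P^af)$ yields $\Var f\le E|\nabla f|^2$.

If $Ef=0$ and $|\nabla f|\le1$ everywhere, we apply this to $f^a$ and get
$Ef^{2a}\le(Ef^a)^2+a^2E(|f|+1)^{2a-2}$. By induction all moments of $f$ are
bounded. For $f=v\cdot\phi(J'x)$, Taylor's formula gives
\[
|\nabla f|\le C\e|v\circ\phi'(J'x)|
+C\e^2\Big|v\circ\sup_{|u|\le6\e}|\phi''(J'x+u)|\Big| .
\]
Odd functions of $x$ have mean zero, so the three norm bounds follow. The
correlation bounds follow from them and from $E[x_{t+1}|x_t]=\tanh J_*x_t$.
\hfill$\square$

\section{The gradient}\label{B}
Let $\cF_t$ be generated by the full history up to time $t$, and $\cG_t$ by
$\cF_{t-1}$ and $s_t$. Write $\av{\cdot}=E[\,\cdot\,|\cG_t]$. An omitted time
index is $t$. Put
\begin{gather*}
\theta=L_*s,\quad W=\diag\sech^2\theta,\quad Q=K^TWK,\quad q_k=Q_{kk},\\
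g^*=\theta+K_*\sigma,\quad b^*=B_*s_{t-1}+A_*\sigma_{t-1},\quad
\xi=s_{t+1}-\tanh g^*,\quad z=K^T\xi,\\
\ts=R\sigma,\quad \tilde K=K_*R^T,\quad \tilde A=RA_*R^T .
\end{gather*}
On $\cU$ the entries of $K$ and $B$ are $\cO(\e^3)$, and both $K^TK$ and $BB^T$
equal $\e^2I+\cO(\e^4)$. Lemma \ref{Lem} gives $\theta_i,Bs=\cO(\e)$ and
$\Lambda s=\cO(\e^5)$. Also $z=\cO(\e)$, and Eq.~(\ref{tap}) then gives
$m,b,\delta=\cO(\e)$.

We have $E\tanh^2\theta_i=\e^2+\cO(\e^4)$. Applying the lemma to the vector
$(K_{ik}K_{il})_i$, which has length $\cO(\e^4)$, gives
\begin{equation}
q_k=\e^2+\cO(\e^4),\qquad Q\off=G+\cO(\e^5).
\end{equation}
Given $\cF_t$, the vector $z$ is centered with covariance $Q+\cO(\e^6)$. Its
third cumulants are $-2\sum_iK_{ik}K_{il}K_{il'}\psi(g_i^*)$, which is
$\cO(\e^8)$ by the lemma. Its higher cumulants are $\cO(\e^8)$ by the entry
bound.

We use two more standard facts. For a polynomial $p$,
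\begin{equation}
E[y\,p(y')]=\sum_{a\ge0}\frac1{a!}\,
{\rm cum}(y,\underbrace{y',\dots,y'}_{a})\,Ep^{(a)}(y').\label{cum}
\end{equation}
Also $|E\,yy'^T|\le(E|y|^2)^{1/2}\|Ey'y'^T\|^{1/2}$, so pairing an error term
with $s$ or $\xi$ costs only a constant.

\subsection{The magnetizations}
Expand $\tanh g^*$ and $\tanh g$ around $\theta$. We have
$(K_*\sigma)_i=\cO(\e^3)$ and $(Km+\Lambda s)_i=\cO(\e^4)$. The TAP term in $e$
cancels the diagonal part of the quadratic term, leaving
\begin{equation}
e=\xi+W(K_*\sigma-Km-\Lambda s)+r+\cO(\e^7),\qquad
r_i=-\theta_i\sum_{k\ne l}K_{*ik}K_{*il}\sigma_k\sigma_l .\label{e}
\end{equation}
Here $r=\cO(\e^5)$. Since $\av{\sigma_k\sigma_l}=\cO(\e^2)$ for $k\ne l$, we have
$\av r=\cO(\e^7)$. Also $\bar\delta=\delta+\cO(\e^7)$. Equation (\ref{tap})
becomes
\begin{gather}
m=\tanh u+\sech^2u\circ\zeta+\cO(\e^7),\qquad u=b+z+q\circ\ts,\label{m}\\
\zeta=P\ts-Q\off m-K^T\Lambda s+K^Tr+A^T\delta_{t+1}=\cO(\e^4),\nonumber
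\end{gather}
where
\[
P=K^TW\tilde K-\diag q=Q\off+K^T(\tilde K-K)+\cO(\e^6).
\]

Up to $\cO(\e^4)$, $m_t$ equals $\tanh(Bs_{t-1}+z+q\circ\ts)$, which is
$\cG_{t+1}$-measurable. We substitute this approximation in the terms
$Am_{t-1}$ and $Q\off m$, at a cost $\cO(\e^7)$. From now on $b_t$ is therefore
$\cG_t$-measurable, and $u_t$ and $\zeta_t-A^T\delta_{t+1}$ are
$\cG_{t+1}$-measurable. Expanding Eq.~(\ref{m}) gives
\begin{align}
\delta&=z+q\circ\ts-\tfrac13[(b+z)^3-b^3]-(b+z)^2\circ q\circ\ts
+P\ts+A^Tz_{t+1}+\cO(\e^5),\label{delta}\\
m&=Bs_{t-1}+z+\e^2\ts+\cO(\e^3).\label{m1}
\end{align}

\subsection{The conditional mean of the error}
Consider $\av{\tanh u_k}$. Replace $\tanh$ by its Taylor polynomial of degree
five, with error $\cO(\e^7)$. By the cumulant bounds, we may then replace $z_k$
by $\sqrt{q_k}\,\mathsf z$, with $\mathsf z$ an independent standard Gaussian.
The error is again $\cO(\e^7)$, because the variance mismatch $\cO(\e^6)$ is
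always multiplied by a factor $\cO(\e)$. So
\[
\av{\tanh u_k}=\av{f(\ts_k)}+\cO(\e^7),\qquad
f(y)=E_{\mathsf z}\tanh(b_k+\sqrt{q_k}\,\mathsf z+q_ky).
\]
If $y=\pm1$ has mean $\tanh b_k$, then $Ef(y)=\tanh b_k$ exactly. This is the
Nishimori identity: the hyperbolic tangent is the posterior mean of $y$ given
$q_ky+\sqrt{q_k}\,\mathsf z$.

The first three conditional moments of $\ts_k$ differ from those of this $y$ by
$\cO(\e^3)$, $\cO(\e^2)$ and $\cO(\e)$. Moreover
\[
f'(0)=\e^2+\cO(\e^4),\quad f''(0)=\cO(\e^5),\quad f'''(0)=\cO(\e^6),\quad
f''''=\cO(\e^8).
\]
Hence $\av{\tanh u}-\tanh b=\e^2(\av\ts-\tanh b)+\cO(\e^7)$.

In particular $\av\delta=\cO(\e^4)$. Conditioning on $\cG_{t+1}$ then shows that
the term $A^T\delta_{t+1}$ contributes $\cO(\e^7)$ to $\av m$. In the other
terms, replacing $\sech^2u$ by $1$ costs $\cO(\e^7)$. The only case to check is
$\av{(b+z)^2\circ P\ts}$, where we use $\av\ts=\cO(\e)$. Since
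$\av{\ts-m}=\cO(\e^3)$, we obtain
\begin{equation}
\av\delta=K^Td+\cO(\e^7),\qquad
d=K_*\tanh b^*-K\tanh b-\Lambda s=\cO(\e^4).\label{mean}
\end{equation}

With $p(y)=y^3/3-\e^2y$,
\[
d=-D_2s_{t-1}+K(\tilde A\ts_{t-1}-Am_{t-1})-\Lambda s_t
+Kp(Bs_{t-1})-K_*p(B_*s_{t-1})+\cO(\e^6).
\]
We show that the cubic terms are negligible. Let $y=\beta\cdot s_t$, with
$\beta$ a row of $B$ or $B_*$. Given $\cF_{t-1}$, $y$ has mean $\cO(\e^2)$,
variance $\e^2+\cO(\e^4)$ and third cumulant $\cO(\e^6)$. So the conditional
means of $p(y)$ and $p'(y)$ are $\cO(\e^6)$ and $\cO(\e^4)$. Equation
(\ref{cum}) gives $E[p(y)x_t]=\cO(\e^5)$. Lemma \ref{Lem} then gives
$E[p(y)s_{t+1}]=\cO(\e^6)$, and Eq.~(\ref{m1}) gives $E[p(y)m_t]=\cO(\e^6)$.

Lemma \ref{Lem} and Eq.~(\ref{m1}) also give
\[
E\ts s^T,\ Ems^T=\cO(\e^2),\qquad
E\ts s_{t+1}^T,\ Ems_{t+1}^T=K^T+\cO(\e^2),\qquad
E\ts m^T,\ Emm^T=2\e^2I+\cO(\e^3).
\]
Therefore
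\begin{subequations}
\begin{align}
E\,d\,s_{t-1}^T&=-D_2+\cO(\e^6),\label{d1}\\
E\,d\,s_t^T&=-D_2Es_0s_1^T-KXK^T-\Lambda+\cO(\e^6),\label{d2}\\
E\,d\,m_{t-1}^T&=-2\e^2KX-\Lambda K+\cO(\e^2|D_2|+\e^7).\label{d3}
\end{align}
\end{subequations}
Equations (\ref{mean}) and (\ref{d1}) prove Eq.~(\ref{fB}). Equation (\ref{e})
gives $\av e=d+\cO(\e^6)$, so Eq.~(\ref{d2}) proves Eq.~(\ref{fL}).

\subsection{The gradient in $A$}
The conditional covariance of $\ts$ is $I-R\diag(b^{*2})R^T+\cO(\e^4)$. Using
this in Eq.~(\ref{delta}), we find, up to $\cO(\e^5)$,
\begin{subequations}
\begin{align}
\av{\delta\delta^T}&=Q+\e^4I-2\e^2\diag(b^2+\e^2),\label{c1}\\
\av{(\ts-\tanh b)\delta^T}&=\tilde K^TWK-\e^2R\diag(b^{*2})R^T
-\e^2\diag(b^2+\e^2).\label{c2}
\end{align}
\end{subequations}
By Eq.~(\ref{m}),
\[
m_{t-1}=\check m+\check\chi\circ A^T\delta_t+\cO(\e^7),
\]
where $\check m$ and $\check\chi=\sech^2u_{t-1}$ are $\cG_t$-measurable. Also
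$\chi_{t-1}=\check\chi+\cO(\e^5)$, and
$\av\nu=\av{\delta^2}+2\tanh b\circ\av\delta=\av{\delta^2}+\cO(\e^6)$. So
Eq.~(\ref{grad}) gives
\[
\partial_AF=E[\av\delta\,m_{t-1}^T]
+E[\av{\delta\delta^T}\off\,A\diag\check\chi]+\cO(\e^8).
\]
The second term is $GA+\cO(\e^8)$ by Eq.~(\ref{c1}). Equations (\ref{mean}) and
(\ref{d3}) evaluate the first, which proves Eq.~(\ref{fA}).

\subsection{The gradient in $K$}
We pair the terms of Eq.~(\ref{e}) with $m$, working up to $\cO(\e^6)$. The term
$r$ is negligible.

For $\xi$, use $m=\tanh u+P\ts-Q\off(b+z)+A^T\delta_{t+1}+\cO(\e^6)$. The
$\cF_t$-measurable terms drop out, and $A^T\delta_{t+1}$ contributes $\cO(\e^8)$
by Eq.~(\ref{mean}). The term $-Q\off z$ gives $-KG$.

For $E[(v\cdot\xi)\tanh u_k|\cF_t]$ with $|v|=1$, apply Eq.~(\ref{cum}) to the
Taylor polynomial. The term $a=2$ has a cumulant $\cO(\e^5)$ and a derivative
$\cO(\e)$, and the higher terms are $\cO(\e^7)$. The term $a=1$ yields
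$K\circ E[\sech^2g^*(\sech^2u)^T]$. This cancels the TAP term in
Eq.~(\ref{grad}) up to $\cO(\e^6)$, because
\begin{gather*}
\chi=\sech^2u+\cO(\e^5),\qquad
\sech^2g^*_i-\sech^2g_i=-2\theta_i(K_*\sigma)_i+\cO(\e^5),\\
\av{\theta_i(K_*\sigma)_i}=\cO(\e^5).
\end{gather*}

It remains to pair $W(K_*\sigma-Km-\Lambda s)$ with $m=\tanh b+\delta$. The part
with $\tanh b$ gives $-D_2B^T$, by Eqs.~(\ref{mean}) and (\ref{d1}). For the part
with $\delta$, write $K_*\sigma-Km=(\tilde K-K)\ts+K(\ts-m)$ and subtract
Eq.~(\ref{c1}) from Eq.~(\ref{c2}). This gives
\[
\e^2(\tilde K-K)+K(\tilde K-K)^TK+\e^2K\,E[\diag b^2-R\diag(b^{*2})R^T].
\]
Both $Eb_k^2$ and $Eb_k^{*2}$ equal $\e^2+\cO(\e^4)$, so the last term is
negligible. The first two equal $-D_1K$ to the required order. This proves
Eq.~(\ref{fK}).

\section{The value of the objective}\label{C}
By Eqs.~(\ref{fL}) and (\ref{fA}), moving $A$ and $\Lambda$ to zero changes $F$
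by $\cO(\e^{10})$. So assume $A=\Lambda=0$. Put
\[
\xi^0=s_{t+1}-\tanh\theta,\quad y=K^T\xi^0,\quad \bar m=\tanh(y+b),\quad
\phi=\sum_k\log\frac{\cosh(y_k+b_k)}{\cosh b_k}-\tfrac12\Tr Q .
\]
Equation (\ref{tap}) gives $\artanh m=y+b+\cO(\e^5)$. Expand Eq.~(\ref{gamma})
around $g=\theta$, and use $\sum_i\psi(\theta_i)K_{ik}^2K_{il}=\cO(\e^8)$. Apart
from a term that does not involve $K$ or $B$,
\begin{equation}
\gamma=\phi-\tfrac12\bar m^TQ\off\bar m+\cO(\e^9).\label{g2}
\end{equation}

We compare this with the exact likelihood. Let $\mathcal Z$ be the density of
$s_{t+1}$ given $\cG_t$ in the learned model, relative to independent spins with
fields $\theta$. Expanding $\log\cosh(\theta+K\sigma)$ gives
\[
\log\mathcal Z=\phi+\log E_{\bar m}\exp\Big[-\tfrac12\sigma^TQ\off\sigma
+\tfrac13\sum_i\psi(\theta_i)(K\sigma)_i^3+\tfrac1{12}\sum_i(K\sigma)_i^4\Big]
+\cO(\e^{10}),
\]
where $E_{\bar m}$ averages over independent spins with means $\bar m$.

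The cubic term is $\cO(\e^8)$ and odd in $\sigma$, so its average is
$\cO(\e^9)$. In the quartic term we may replace $K$ by $\tilde K$ at a cost
$\cO(\e^{10})$. It is then a constant to this accuracy, since
$|R^T\sigma|^2=M$. The quadratic term has variance $\frac12|G|^2+\cO(\e^9)$.
Comparison with Eq.~(\ref{g2}) gives
\[
F={\rm const}+E\log\mathcal Z-\tfrac14|G|^2+\cO(\e^9).
\]

Let $\mathcal Z_*$ be the true density. It has the same form, with $K_*$ and
$b^*$. Put $\ell=\log(\mathcal Z/\mathcal Z_*)$. Expanding $\phi$ to fourth
order,
\[
\ell=\tfrac12(\xi^{0T}D_1\xi^0-\Tr D_1)+\xi^{0T}D_2s_{t-1}
-\xi^{0T}K_*A_*\sigma_{t-1}-\tfrac1{12}(\Psi_R-\Psi_I)+\cO(\e^5),
\]
where
\[
\Psi_R=\sum_k\big[(RK_*^T\xi^0+RB_*s_{t-1})_k^4-(RB_*s_{t-1})_k^4\big].
\]
Thus $\ell=\cO(\e^4)$. It has bounded exponential moments, since
$|\log\mathcal Z|\le\sqrt M|y|+\frac12M\|K\|^2$ and likewise for $\mathcal Z_*$.
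From $Ee^\ell=1$ we get $E\ell=-\frac12E\ell^2+\cO(\e^{12})$.

To compute $E\ell^2$ up to $\cO(\e^9)$, we may treat $\xi^0$ and $s_{t-1}$ as
independent standard Gaussian vectors, and $\sigma_{t-1}$ as independent uniform
signs. To see this, condition first on $\cF_t$ and then on $\cF_{t-2}$. The
means and covariances of normalized linear forms are correct up to $\cO(\e)$.
Each relevant term of $\ell$ has at most one factor from $K-\tilde K$ or
$B-RB_*$. So every cumulant of order three or more that occurs in $E\ell^2$
involves a column of $K_*$ or a row of $B_*$. After normalization, these vectors
have entries $\cO(\e^2)$, and so such cumulants are $\cO(\e^2)$. We may also
replace $K_*,B_*$ by $\e U,\e V$ in $\Psi$.

The Hermite components of $\Psi_R$ of degree below four do not depend on $R$.
Hence $\Psi_R-\Psi_I$ has pure degree four, and the four terms of $\ell$ are
orthogonal. The first two have second moments $\frac12|D_1|^2$ and $|D_2|^2$,
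and the third does not depend on $J$. By Wick's formula, the degree-four parts
of $\Psi_R$ and $\Psi_I$ have covariance
\[
24(2^4-2+1)\e^8\sum_{kl}R_{kl}^4=360\,\e^8\sum_{kl}R_{kl}^4 .
\]
The last term of $\ell$ therefore has second moment
$5\e^8(M-\sum_{kl}R_{kl}^4)$. This proves Eq.~(\ref{value}).

\section{Curvature for arbitrary sizes}\label{D}
Here all constants are absolute. We write $y=O_2(\e^a)$ if
$E|y|^2\le C\e^{2a}M$. Equation (\ref{tap}) and Lemma \ref{Lem} give
$m,b,\delta=O_2(\e)$, and then
\[
\artanh m_t-b_t=K^T(s_{t+1}-Ls_t)+A^T\delta_{t+1}+O_2(\e^3).
\]
The function $\tanh$ is Lipschitz. On linear forms in the spins with matrix norm
$O(\e)$, it equals the identity up to $O_2(\e^3)$. Iterating twice, we get, up to
$O_2(\e^3)$,
\[
\delta_t=K^T(s_{t+1}-Ls_t)+A^TK^Ts_{t+2},\qquad
b_t=Bs_{t-1}+A(Bs_{t-2}+K^Ts_t),\qquad m_t=b_t+\delta_t .
\]
For these linear forms, the correlation bounds of the lemma give, in operator
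norm,
\begin{equation}
E\delta_t\delta_t^T=K^TK+O(\e^4),\qquad
E\delta_tb_t^T,\ E\delta_{t+1}m_{t-1}^T=O(\e^4).\label{cov}
\end{equation}
The leading terms of $m_t,b_t,\delta_t$ involve only $s_{t\pm1}$. So any two of
these forms at times of opposite parity have covariance $O(\e^3)$.

We need one bound on products. Suppose $y,y'$ equal linear forms $y_0,y_0'$ of
the above kind up to $O_2(\e^3)$. Entrywise, for $a=1,2$,
\begin{equation}
\min(1,|y|)^a|y'|\le C\big(|y_0|^a|y_0'|+|y-y_0|+|y'-y_0'|+|y_0'|^3\big)
=O_2(\e^{a+1}).\label{prod}
\end{equation}

By concavity, $F$ is the maximum of $E\gamma_t$ over stationary magnetizations.
Its second derivative is thus at least that of $E\gamma_t$ along
$(A+uX,\,m+u\mu)$, for any bounded stationary $\mu$. Choose
\[
\mu_t=\chi_t\circ w_t,\qquad w_t=Xm_{t-1}+y_t,\qquad y_t=X^T\delta_{t+1}.
\]
Then $\mu=w+O_2(\e^3)$ by Eq.~(\ref{prod}). With primes denoting derivatives in
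$u$, we have $b_t'=Xm_{t-1}+A\mu_{t-1}$ and $b_t''=2X\mu_{t-1}$. All
expectations below are taken up to $O(\e^4M)$.

The terms of Eq.~(\ref{gamma}) that involve $g$ have Hessian $O(\e^2)$ in $m$,
so they are negligible. The rest of its first line contributes
\begin{align*}
E\big[-\mu\cdot w+2\mu\cdot b'+\delta\cdot b''-\sech^2b\cdot b'^2\big]
&=E\big[-|w_t-b'_t|^2+2y_t\cdot w_t\big]\\
&=E\big[|y_t|^2+2y_t\cdot Aw_{t-1}+2y_t\cdot Xm_{t-1}\big]\\
&=\Tr X^TK^TKX .
\end{align*}
The last step uses Eq.~(\ref{cov}), and parity for the middle term.

The last term of Eq.~(\ref{gamma}) contributes the expectation of
\[
-\nu^TX^{\circ2}\chi-2\nu'^T(A\circ X)\chi-2\nu^T(A\circ X)\chi'
-\tfrac12\big[\nu''^TA^{\circ2}\chi+2\nu'^TA^{\circ2}\chi'
+\nu^TA^{\circ2}\chi''\big],
\]
with $\chi$ taken at time $t-1$. The absolute row and column sums of
$X^{\circ2}$, $A\circ X$ and $A^{\circ2}$ are at most $1$, $\e$ and $\e^2$. By
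Eq.~(\ref{prod}), the vectors $\nu$, $\nu'$, $\chi'$ and $1-\chi$ are
$O_2(\e^2)$. The absolute entries of $\nu''$ and $\chi''$ have expected sum
$O(\e^2M)$. So only the first two terms can matter, and in them we may put
$\chi=1$.

In the second term, $\nu'=2m\circ\mu-2\psi(b)\circ b'$. To leading order it
consists of products of forms of opposite parity, so this term is negligible
too. In the first, $\nu=\delta^2+2\delta\circ\tanh b$, and Eq.~(\ref{cov}) gives
$-\sum_k(XX^T)_{kk}(K^TK)_{kk}$. Adding the two contributions gives
$\Tr X^TGX+O(\e^4M)$, which proves Theorem \ref{T4}.

\end{document}
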